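\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ent}{\mathbf{Ent}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The lamplighter with interacting lamps]{Product Functions and the Logarithmic Sobolev Constant of the Lamplighter with Interacting Lamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{logarithmic Sobolev inequalities, lamplighter graph, capacity, Glauber dynamics, Kawasaki dynamics}
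\subjclass{60E15, 60J27, 60J45, 60K35}

\begin{abstract}
We show that product test functions determine the logarithmic Sobolev constant of a lamplighter with interacting lamps, up to a constant factor and an explicit additive term. The lamp updates must be local, and the walk must be symmetric with hitting times linear in the size of the base. No mixing condition is imposed on the lamps. On such bases, when the lamps evolve by symmetric exchanges, the constant is of the order of the size of the base times the constant of the exclusion process. We also treat Ising, biased and constrained lamps on tori of dimension at least three.
\end{abstract}

\maketitle

Place a lamp at each of the $N$ vertices of a finite graph $G$, the \emph{base}, and choose a reversible dynamics for the lamps, with equilibrium measure $\mu$. Now allow an update only at the site occupied by a random walker, the lamplighter. When the lamps are independent and unbiased, this is the random walk on the wreath product $\{0,1\}\wr G$. In general it is an interacting particle system scanned by a random walk. We write $C_{LS}(\pi)$ for its logarithmic Sobolev (log-Sobolev) constant, $C_{LS}(\mu)$ for that of the lamps without the lamplighter, and $\gamma$ for the spectral gap of the walk.

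Much is known about independent lamps. Their relaxation and mixing times are studied in \cite{HJ,PR,GT,KMP}. Komj\'athy and Peres \cite{KP} showed that, on a regular base, the relaxation time is of the order of the maximal hitting time plus $N$ times the relaxation time of one lamp. For unbiased lamps on a base of bounded degree, Abakumov et al.\ \cite{Ab} proved that $C_{LS}(\pi)$ is of order $N/\gamma$. Salez, Tikhomirov and Youssef \cite{STY} deduced the same order for the modified log-Sobolev constant.

For interacting lamps, the only estimate of $C_{LS}(\pi)$ that we know of is again in \cite{Ab}. The argument there gives an upper bound of order $N(1+C_{LS}(\mu))/\gamma$ (see Remark \ref{rem:source}). This is accurate for the Ising model at high temperature. For slow lamps it multiplies the two time scales $C_{LS}(\mu)$ and $1/\gamma$, and leaves the true order undecided.

All the lower bounds of \cite{Ab} come from test functions $g(\sigma)u(x)$, where $\sigma$ is the configuration of the lamps and $x$ the position of the lamplighter. In this note we ask \emph{whether such product functions are always enough}. Tensorization does not answer this, since the dynamics is not a product, and for non-local updates the answer is no (Section \ref{sec:nonlocal}).

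We prove that the answer is yes, up to an explicit additive term, if the updates are local and the walk is symmetric with hitting times of order $N$. Tori of dimension $d\ge3$, hypercubes and expanders are bases of this kind. The additive term can be dropped for spin flips with bounded interactions, at any temperature. The outcome is a variational formula: the lamplighter acts like a uniformly random scan which may be switched off on a fixed set of sites, at a price equal to the capacity of that set.

One application concerns a model proposed in \cite[Remark 5]{Ab}, where lamps are exchanged rather than flipped. It was expected there to behave very differently, because Kawasaki dynamics is slow. For symmetric exchanges we find the order $NC_{LS}(\mu)$ on all the bases above. On $\dZ_n^d$, $d\ge3$, this is $n^{d+2}$, just as for independent lamps. On these tori we also find the best general bound in terms of $C_{LS}(\mu)$. For finite range flips with $\min\mu\ge e^{-O(N)}$ it is
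$$
n^d\,C_{LS}(\mu)+n^{d+2}\,C_{LS}(\mu)^{1-2/d},
$$
so in the worst case the two time scales neither add nor multiply.

Our general theorem holds for every symmetric walk, but loses the ratio of the hitting time to $N$. This ratio is of order $\log n$ on $\dZ_n^2$. We do not know whether the loss is necessary.

Section 1 contains the definitions and the main statements. The proofs are in Section 2 and the examples in Section 3.

\section{Setting and results}

Let $N=|G|\ge 2$ and let $\nu$ be the uniform measure on $G$. The lamplighter moves along the edges with a symmetric irreducible transition matrix $p$ (holding is allowed). Set
$$
\cE_\nu(u)=\frac1{2N}\sum_{x,y}p(x,y)(u(x)-u(y))^2 .
$$
The spectral gap $\gamma\in(0,2]$ is the largest constant with $\gamma\var_\nu(u)\le\cE_\nu(u)$ for all $u$. The capacity of $A\subsetneq G$ is
$$
\capa(A)=\min\{\cE_\nu(u):\ \nu(u)=1,\ u=0\mbox{ on }A\},
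$$
and we call $u_A$ the minimizer. Thus $u_\emptyset=1$ and $\capa(\emptyset)=0$. If $A\ne\emptyset$ and $T_A$ is its hitting time, then $u_A(x)=\mathbb{E}_xT_A/\mathbb{E}_\nu T_A\ge0$ and $\capa(A)=1/\mathbb{E}_\nu T_A$, see \cite[Chapter 3]{AF}. Put $\tau=\max_x\mathbb{E}_\nu T_x$. The definition of $\capa(\{x\})$, applied to $u-u(x)$, gives
\begin{equation}\label{eq:tau}
(u(x)-\nu(u))^2\le\tau\,\cE_\nu(u).
\end{equation}
The choice $u=\ind_x$ shows that $\tau\ge N/4$.

The lamp configurations form a finite set $\Omega$, with a probability measure $\mu$ such that $\mu^*:=\min\mu>0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb{L}_2(\mu)$. The lamps evolve through finitely many \emph{moves}. A move $i$ consists of a site $x_i$, a rate $a_i\geq0$ and a partition of $\Omega$, and it resamples the configuration according to $\mu$ inside its block. Let $P_i$ be the corresponding conditional expectation and $Q_i=\Id-P_i$. We assume that the rates at each site add up to at most $1$. For $A\subset G$ and $g:\Omega\to\dR$, set
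$$
\cE_\mu^A(g)=\sum_{i:\,x_i\notin A}a_i\|Q_ig\|^2,\qquad \cE_\mu=\cE_\mu^\emptyset .
$$
We assume that $\cE_\mu$ vanishes only on constants.

For $f:\Omega\times G\to\dR$, write $f_x=f(\cdot,x)$. The lamplighter chain has generator
$$
\mathbf{L}f(\cdot,x)=\frac12\sum_yp(x,y)(f_y-f_x)-\frac12\sum_{i:\,x_i=x}a_iQ_if_x .
$$
It is reversible for $\pi=\mu\times\nu$, with Dirichlet form $\cE_\pi=\frac12(\cE_b+\cE_\ell)$, where
$$
\cE_b(f)=\frac1{2N}\sum_{x,y}p(x,y)\|f_x-f_y\|^2,\qquad
\cE_\ell(f)=\frac1N\sum_ia_i\|Q_if_{x_i}\|^2 .
$$
Let $\ent_\pi(h)=\pi(h\log(h/\pi(h)))$. Then $C_{LS}(\pi)$ is the smallest $C$ such that
\begin{equation}\label{eq:ls}
\ent_\pi(f^2)\le C\,\cE_\pi(f)
\end{equation}
for all $f$, and $C_{LS}(\mu)$ is defined in the same way from $\mu$ and $\cE_\mu$.

Write $i\approx j$ when $P_i$ and $P_j$ do not commute. Our locality assumption, \emph{Hypothesis $(L)$ with parameter $\kappa\ge1$}, is that for all $i$ and all $u:G\to\dR$,
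$$
\sum_{j:\,j\approx i}a_j\le\kappa
\qquad\mbox{and}\qquad
\frac1N\sum_{j,k:\,j\approx k}a_ja_k(u(x_j)-u(x_k))^2\le\kappa\,\cE_\nu(u).
$$
We have two families of examples in mind.

\smallskip
\emph{Flips.} Let $\Omega=\{0,1\}^G$, let $\sigma^x$ be $\sigma$ with lamp $x$ switched, and let $c_x(\sigma)\le1/2$ be flip rates reversible for $\mu$, as in \cite{Ab}. The sum $s_x=c_x(\sigma)+c_x(\sigma^x)$ does not depend on $\sigma(x)$. By detailed balance, flipping lamp $x$ at rate $c_x$ is the same as resampling it at rate $s_x$. Let $t_1<t_2<\cdots$ be the positive values of $s_x$ and $t_0=0$. The dynamics is then given by the moves ``resample lamp $x$ if $s_x\ge t_k$'', placed at $x$ with rates $t_k-t_{k-1}$.

The flips have \emph{range $r$} if $c_x$ depends only on the lamps within distance $r$ of $x$. Moves at distance greater than $r$ then commute. If also $p\ge1/D$ on every edge, the Cauchy--Schwarz inequality along geodesics gives $(L)$ with $\kappa$ depending only on $D$ and $r$.

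\smallskip
\emph{Exchanges.} Let $\Omega$ be the set of configurations with exactly $k$ lamps on, $0<k<N$, and let $\mu$ be uniform. Let $U_{xy}$ be the operator that exchanges the lamps $x$ and $y$. To each ordered pair $x\ne y$ attach the move $\frac12(\Id+U_{xy})$, placed at $x$ with rate $p(x,y)$. Then $\cE_\mu$ is the Dirichlet form of the exclusion process with edge rates $p$. We shall see that $(L)$ holds with $\kappa=32$ on every base.

\smallskip
We compare $C_{LS}(\pi)$ with two quantities. The first, $C_\otimes$, is the smallest constant for which \eqref{eq:ls} holds for all products $(g\otimes u)(\sigma,x)=g(\sigma)u(x)$. The second, $K$, is the smallest constant such that
\begin{equation}\label{eq:K}
\ent_\mu(g^2)\le K\Big(\frac1N\cE_\mu^A(g)+\capa(A)\|g\|^2\Big)
\end{equation}
for all $g:\Omega\to\dR$ and all $A\subsetneq G$. Finally, set
$$
R=\frac{N+\log(1/\mu^*)}{\gamma}.
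$$

\begin{theorem}\label{th:main}
Under Hypothesis $(L)$ with parameter $\kappa$,
$$
C_\otimes\le C_{LS}(\pi)\le25\kappa\Big(1+\frac\tau N\Big)\min(C_\otimes,8K)+9R,
$$
and $K\le\max(2C_\otimes,R)$.
\end{theorem}

In particular, when $\kappa$ and $\tau/N$ are bounded, $C_{LS}(\pi)+R$, $C_\otimes+R$ and $K+R$ have the same order.

For flips, let $C^*_{LS}(\mu)$ be the largest log-Sobolev constant (possibly infinite) among the lamp dynamics obtained by freezing any set of lamps in any state. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

\begin{corollary}\label{cor:flips}
Consider flips satisfying $(L)$ on a base with $\tau\le\alpha N$. Assume that, given all the other lamps, each lamp is on with probability in $[\delta,1-\delta]$, where $\delta>0$. Then, with constants depending only on $\kappa$, $\alpha$ and $\delta$,
$$
C_{LS}(\pi)\asymp C_\otimes\asymp K+\frac N\gamma
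$$
and
$$
N\Big(C_{LS}(\mu)+\frac1\gamma\Big)\lesssim C_{LS}(\pi)\lesssim N\Big(C^*_{LS}(\mu)+\frac1\gamma\Big).
$$
\end{corollary}

For exchanges, the order of $K$ can be found on every base.

\begin{theorem}\label{th:kawasaki}
There is a universal constant $c$ such that, for exchanges with any symmetric irreducible $p$ and any $0<k<N$,
$$
2N\,C_{LS}(\mu)\le C_{LS}(\pi)\le c\,\tau\,C_{LS}(\mu).
$$
\end{theorem}

\begin{remark}\label{rem:source}
Theorem 4 of \cite{Ab} (we refer throughout to the 2010 arXiv version) states an upper bound of order $N(C_{LS}(\mu)+1/\gamma)$ for all bounded flip rates. A factor $C_{LS}(\mu)$ is lost where the estimates are collected at the end of its proof, which yields the order $N(1+C_{LS}(\mu))/\gamma$. The stated bound is false in general, as the biased and the constrained lamps of Section \ref{sec:torus} show. The orders of magnitude obtained in \cite{Ab} for bounded $C_{LS}(\mu)$ are not affected.
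\end{remark}

\section{Proofs}

We first recall some standard facts. Let $m$ be a positive probability measure on a finite set, $P$ a conditional expectation and $h\ge0$. Then
\begin{equation}\label{eq:chain}
\ent_m(h)=\ent_m(h|P)+\ent_m(Ph),
\end{equation}
where $\ent_m(h|P)\ge0$ is the average of the entropies of $h$ in the blocks. Since $h\le m(h)/\min m$,
\begin{equation}\label{eq:crude}
\ent_m(h)\le m(h)\log(1/\min m).
\end{equation}
Being convex and homogeneous, $\ent_m$ is subadditive. Rothaus' lemma (\cite{Ro}, \cite[Lemma 5.1.4]{BGL}) states that
$$
\ent_m(g^2)\le\ent_m\big((g-m(g))^2\big)+2\var_m(g).
$$
Also, a log-Sobolev constant is at least twice the inverse spectral gap \cite{DS}.

For product functions we have
\begin{align}
\ent_\pi((g\otimes u)^2)&\ge\nu(u^2)\,\ent_\mu(g^2),\label{eq:prodent}\\
2\cE_\pi(g\otimes u)&=\cE_\nu(u)\|g\|^2+\frac1N\sum_ia_iu(x_i)^2\|Q_ig\|^2 .\label{eq:proddir}
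\end{align}
Taking $u=1$ gives
\begin{equation}\label{eq:trivial}
C_\otimes\ge2N\,C_{LS}(\mu).
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}
Both upper bounds on $C_{LS}(\pi)$ come from the following statement.

\begin{proposition}\label{prop:main}
Assume $(L)$, and let $M$ be such that
\begin{equation}\label{eq:M}
\ent_\mu(g^2)\le M\,\cE_\pi(g\otimes u)\quad\mbox{for all $g$ and all $u$ with }\nu(u)=1 .
\end{equation}
Then $C_{LS}(\pi)\le25\kappa(1+\tau/N)M+9R$.
\end{proposition}

Let us first see how the theorem follows.

\begin{proof}[Proof of Theorem \ref{th:main}]
Clearly $C_\otimes\le C_{LS}(\pi)$. By \eqref{eq:prodent}, inequality \eqref{eq:M} holds with $M=C_\otimes$.

Next, let $\nu(u)=1$ and $A=\{u\le1/2\}\neq G$. The function $(u-\frac12)_+$ vanishes on $A$ and has mean at least $1/2$, so $\capa(A)\le4\cE_\nu(u)$. Moreover $4u^2\ge1$ outside $A$. By \eqref{eq:K} and \eqref{eq:proddir}, inequality \eqref{eq:M} also holds with $M=8K$. Proposition \ref{prop:main} now gives the upper bound.

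It remains to bound $K$. If $\capa(A)\ge\gamma$, then \eqref{eq:K} holds with constant $R$ by \eqref{eq:crude}. Otherwise $\var_\nu(u_A)\le1$. The function $v=\min(u_A,1)$ then satisfies $0\le v\le\ind_{A^c}$, $\cE_\nu(v)\le\capa(A)$ and
$$
\nu(v)=1-\tfrac12\nu(|u_A-1|)\ge\tfrac12 .
$$
Applying \eqref{eq:prodent} and \eqref{eq:proddir} to $g\otimes v$, we get \eqref{eq:K} with constant $2C_\otimes$.
\end{proof}

We now prepare the proof of Proposition \ref{prop:main}. Let $\bar f=\frac1N\sum_xf_x$. The difficulty is that $\cE_\pi(\bar f\otimes u)$ need not be controlled by $\cE_\pi(f)$ for any $u$ of mean one. We therefore split $f$ repeatedly into $P_jf$ and $Q_jf$, and mark the site $x_j$ in the second piece. For each piece we choose a function $u$ which is small at the marked sites. The lamp part of the energy of the resulting product is bounded by the rate at which the capacity of the marks grows. That capacity is in turn bounded by the energy of $f$.

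The splitting is formally a sequence of quantum measurements, as in \cite{AS}. The use of bounded non-commutation is in the spirit of the detectability lemma \cite{AALV}, and the final averaging over time resembles the pinning argument of \cite{Mo}. No result from these papers is needed.

The first lemma is a conditional form of Rothaus' lemma.

\begin{lemma}\label{lem:split}
If $P$ is a conditional expectation for $m$ and $Q=\Id-P$, then
$$
\ent_m(g^2)\le\ent_m((Pg)^2)+\ent_m((Qg)^2)+2m((Qg)^2).
$$
\end{lemma}

\begin{proof}
Rothaus' lemma in each block gives
$$
\ent_m(g^2|P)\le\ent_m((Qg)^2|P)+2m((Qg)^2).
$$
Since $P(g^2)=(Pg)^2+P((Qg)^2)$, subadditivity gives
$$
\ent_m(P(g^2))\le\ent_m((Pg)^2)+\ent_m\big(P((Qg)^2)\big).
$$
Add the two inequalities and use \eqref{eq:chain} for $g^2$ and for $(Qg)^2$.
\end{proof}

The second lemma concerns a soft version of the capacity. For $w:G\to[0,\infty)$, let
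$$
q_w(u)=\cE_\nu(u)+\nu(wu^2),\qquad\Lambda(w)=\min_{\nu(u)=1}q_w(u),
$$
and let $u_w$ be the minimizer.

\begin{lemma}\label{lem:increment}
For all $w$ and all $y\in G$,
$$
\Lambda(w+\ind_y)\ge\Lambda(w)+\frac{u_w(y)^2}{N+\tau}.
$$
\end{lemma}

\begin{proof}
Let $\nu(h)=0$. By minimality, $q_w(u_w+h)=\Lambda(w)+q_w(h)$, and $q_w(h)\ge h(y)^2/\tau$ by \eqref{eq:tau}. Hence
$$
q_{w+\ind_y}(u_w+h)\ge\Lambda(w)+\frac{h(y)^2}{\tau}+\frac{(u_w(y)+h(y))^2}{N},
$$
and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We let $P_j$ and $Q_j$ act on $f:\Omega\times G\to\dR$ through the lamp variable. They commute with $f\mapsto\bar f$. For a real functional $\Psi$ of the pair $(f,w)$, define
$$
\sS\Psi(f,w)=\sum_ja_j\big[\Psi(P_jf,w)+\Psi(Q_jf,w+\ind_{x_j})-\Psi(f,w)\big],
$$
and put $\sT=\Id+\sS/(8\kappa N)$. Since $\sum_ja_j\le N$, the linear operator $\sT$ preserves pointwise inequalities between functionals. We apply it to
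\begin{gather*}
\Phi(f,w)=\cE_b(f)+\cE_\ell(f)+\frac1N\sum_xw(x)\|f_x\|^2,\\
\Gamma(f,w)=\Lambda(w)\|\bar f\|^2,\qquad\cH(f,w)=\ent_\mu(\bar f^{\,2}).
\end{gather*}

\emph{Step 1: the energy stays bounded.} By orthogonality, $\sS\cE_b=0$, and $\sS$ maps the third term of $\Phi$ to $\cE_\ell$. Next,
$$
\sS\cE_\ell=\frac1N\sum_{i,j}a_ia_j\big[\|Q_iP_jf_{x_i}\|^2+\|Q_iQ_jf_{x_i}\|^2-\|Q_if_{x_i}\|^2\big].
$$
The bracket vanishes if $P_i$ and $P_j$ commute. Otherwise, writing $Q_iP_j=Q_i-Q_iQ_j$, we bound it by
$$
\|Q_if_{x_i}\|^2+3\|Q_jf_{x_i}\|^2\le\|Q_if_{x_i}\|^2+6\|Q_jf_{x_j}\|^2+6\|f_{x_i}-f_{x_j}\|^2 .
$$
Hypothesis $(L)$, whose second part we apply to $f(\sigma,\cdot)$ for each $\sigma$, gives $\sS\cE_\ell\le7\kappa\cE_\ell+6\kappa\cE_b$. Hence $\sS\Phi\le8\kappa\Phi$, that is, $\sT\Phi\le(1+1/N)\Phi$. Therefore
\begin{equation}\label{eq:step1}
\sT^t\Phi\le e\,\Phi\qquad\mbox{for }t=0,\dots,N .
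\end{equation}

\emph{Step 2: little entropy is lost.} As in \cite{Ab}, the Poincar\'e inequality on the base gives
\begin{equation}\label{eq:poincare}
\frac1N\sum_x\|f_x-\bar f\|^2\le\frac{\cE_b(f)}\gamma .
\end{equation}
Since $\|Q_j\bar f\|^2\le2\|Q_jf_{x_j}\|^2+2\|f_{x_j}-\bar f\|^2$ and $\gamma\le2$, it follows that
$$
\cE_\mu(\bar f)\le2N\cE_\ell(f)+\frac{2N}\gamma\cE_b(f)\le\frac{4N}\gamma\Phi(f,w).
$$
By Lemma \ref{lem:split}, $\sS\cH(f,w)\ge-2\cE_\mu(\bar f)$. As $\kappa\ge1$, we get $\cH\le\sT\cH+\Phi/\gamma$. Iterating and using \eqref{eq:step1},
\begin{equation}\label{eq:step2}
\cH\le\sT^t\cH+\frac{eN}\gamma\,\Phi\qquad\mbox{for }t=0,\dots,N .
\end{equation}

\emph{Step 3: reduction to products.} If $\bar f\ne0$, the function $v(x)=\langle f_x,\bar f\rangle/\|\bar f\|^2$ has mean one, and $q_w(v)\|\bar f\|^2\le\Phi(f,w)$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{eq:gamma}
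0\le\Gamma\le\Phi .
\end{equation}
On the other hand, Lemma \ref{lem:increment} gives
\begin{align*}
\sS\Gamma(f,w)&=\sum_ja_j\big(\Lambda(w+\ind_{x_j})-\Lambda(w)\big)\|Q_j\bar f\|^2\\
&\ge\frac1{N+\tau}\sum_ja_ju_w(x_j)^2\|Q_j\bar f\|^2 .
\end{align*}
Apply \eqref{eq:M} to $\bar f\otimes u_w$. By \eqref{eq:proddir} and $\cE_\nu(u_w)\le\Lambda(w)$,
\begin{equation}\label{eq:step3}
\cH\le\frac M2\Big[\Gamma+\Big(1+\frac\tau N\Big)\sS\Gamma\Big].
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:step1} and \eqref{eq:gamma}, $\sT^t\Gamma\le e\Phi$ for $t\le N$. Moreover the following sum telescopes:
$$
\frac1N\sum_{t=0}^{N-1}\sT^t\sS\Gamma=8\kappa\,(\sT^N\Gamma-\Gamma)\le8\kappa e\,\Phi .
$$
Insert \eqref{eq:step3} in the right hand side of \eqref{eq:step2} and average over $t=0,\dots,N-1$. At $w=0$ we have $\Phi=2\cE_\pi(f)$, and we obtain
$$
\ent_\mu(\bar f^{\,2})\le\Big[9e\kappa\Big(1+\frac\tau N\Big)M+\frac{2eN}\gamma\Big]\cE_\pi(f).
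$$
Finally, $f\mapsto\bar f$ is a conditional expectation for $\pi$. Lemma \ref{lem:split}, \eqref{eq:crude} and \eqref{eq:poincare} give
\begin{equation}\label{eq:last}
\ent_\pi(f^2)\le\ent_\mu(\bar f^{\,2})+\frac{4+2\log(N/\mu^*)}\gamma\,\cE_\pi(f).
\end{equation}
Since $9e<25$, $4+2\log N\le3N$ and $2e+3<9$, the proposition follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:flips}}
The lower bound uses the test functions of \cite[Proposition 2]{Ab}, with the positive part of an eigenfunction on the base.

\begin{proof}[Proof of Corollary \ref{cor:flips}]
Let $\varphi\ne0$ satisfy $(\Id-p)\varphi=\gamma\varphi$, with its sign chosen so that $A=\{\varphi\le0\}$ has at least $N/2$ points. The function $u=\varphi_+$ is not zero and satisfies $(\Id-p)u\le\gamma u$ outside $A$. Hence $\cE_\nu(u)\le\gamma\nu(u^2)$.

Let $g$ be the indicator that all the lamps of $A$ are on. Then $\cE_\mu^A(g)=0$ and $\mu(g)\le(1-\delta)^{N/2}$, so $\ent_\mu(g^2)\ge\frac12\delta N\|g\|^2$. By \eqref{eq:prodent} and \eqref{eq:proddir}, $C_\otimes\ge\delta N/\gamma$. Since $\mu^*\ge\delta^N$, we have $R\asymp N/\gamma\lesssim C_\otimes$. The first assertion now follows from Theorem \ref{th:main}, and the lower bound in the second from \eqref{eq:trivial}.

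For the upper bound, take any $A\subsetneq G$ and condition on the lamps of $A$. By \eqref{eq:chain} and \eqref{eq:crude}, for every $g$,
$$
\ent_\mu(g^2)\le C_{LS}^*(\mu)\,\cE_\mu^A(g)+|A|\log(1/\delta)\|g\|^2 .
$$
Moreover
\begin{equation}\label{eq:volume}
\nu(A)\le\var_\nu(u_A)\le\capa(A)/\gamma .
\end{equation}
Thus $K\le N\max\big(C_{LS}^*(\mu),\gamma^{-1}\log(1/\delta)\big)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:kawasaki}}
Conditioning on the lamps of $A$ is of no use here, since $G\setminus A$ may be disconnected. Instead we shuffle the lamps in a random set which contains $A$ and thins out as $u_A$ increases.

\begin{proof}[Proof of Theorem \ref{th:kawasaki}]
The lower bound is \eqref{eq:trivial}. For the upper bound, we first check $(L)$. Two moves $(x,y)$ and $(x',y')$ commute unless they share a vertex. By symmetry of $p$, the moves sharing a vertex with a given one have total rate at most $4$. For two such moves,
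$$
(u(x)-u(x'))^2\le2(u(x)-u(y))^2+2(u(x')-u(y'))^2 .
$$
Summing gives $(L)$ with $\kappa=32$.

Write $C=C_{LS}(\mu)$. With $\varphi$ as in the previous proof, $\sigma\mapsto\sum_x\varphi(x)\sigma(x)$ is a non-constant eigenfunction of $\sum_ia_iQ_i$ with eigenvalue $\gamma$. Hence $C\ge2/\gamma$ and $R\le2N/\gamma\le NC$. By Theorem \ref{th:main} and $\tau\ge N/4$, it is enough to show that $K\le18NC$.

Fix $A\subsetneq G$ and $g$, and set $\theta_x=\min(4u_A(x),\arccos0)$. Let $\rho$ be the law of the random set $Z$ that contains each $x$ independently with probability $\cos^2\theta_x$. Almost surely $A\subset Z\subset B:=\{u_A<1/2\}$. By Chebyshev's inequality,
\begin{equation}\label{eq:B}
|B|\le4N\var_\nu(u_A)\le4N\capa(A)/\gamma\le2NC\,\capa(A).
\end{equation}
Let $\Pi_Z$ be the average over all permutations of the lamps of $Z$, and define
$$
\tilde g=\Big(\sum_Z\rho(Z)\,\Pi_Z(g^2)\Big)^{1/2}.
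$$

We first compare entropies. The blocks of the conditional expectation $\Pi_B$ have at most $2^{|B|}$ points, and $\Pi_B(\tilde g^2)=\Pi_B(g^2)$. By \eqref{eq:chain} and \eqref{eq:crude},
\begin{equation}\label{eq:healent}
\ent_\mu(g^2)\le\ent_\mu(\Pi_B(\tilde g^2))+|B|\,\|g\|^2\le\ent_\mu(\tilde g^2)+|B|\,\|g\|^2 .
\end{equation}

We now compare energies. Fix $x\ne y$ and write $U=U_{xy}$. If $x,y\in A$, then $U\tilde g=\tilde g$. In general, let $\rho'$ be obtained from $\rho$ by exchanging $\theta_x$ and $\theta_y$. We have $U\Pi_Z=\Pi_{Z'}U$, where $Z'$ is the image of $Z$ under the transposition of $x$ and $y$. Hence
$$
(U\tilde g)^2=\sum_Z\rho'(Z)\,\Pi_Z((Ug)^2).
$$
At each configuration, the triangle inequality in $\ell^2$ gives
$$
(\tilde g-U\tilde g)^2\le\sum_Z\Pi_Z\Big[\big(\sqrt{\rho(Z)}\,g-\sqrt{\rho'(Z)}\,Ug\big)^2\Big].
$$
By independence, $\sum_Z\sqrt{\rho(Z)\rho'(Z)}=\cos^2(\theta_x-\theta_y)$. Integrating with respect to $\mu$, we get
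\begin{align*}
\|\tilde g-U\tilde g\|^2&\le2\|g\|^2-2\cos^2(\theta_x-\theta_y)\langle g,Ug\rangle\\
&\le\|g-Ug\|^2+2(\theta_x-\theta_y)^2\|g\|^2 .
\end{align*}
Multiply by $p(x,y)/4$ and sum over the ordered pairs that are not contained in $A$. Since $\cE_\nu(\theta)\le16\,\capa(A)$,
$$
\cE_\mu(\tilde g)\le2\cE_\mu^A(g)+16N\capa(A)\|g\|^2 .
$$
Together with \eqref{eq:B}, \eqref{eq:healent} and $\ent_\mu(\tilde g^2)\le C\cE_\mu(\tilde g)$, this gives $K\le18NC$.
\end{proof}

\section{Examples}

In all the examples the lamplighter performs the simple random walk. We use the classical estimates of $\gamma$ and $\tau$, for which we refer to \cite[Chapter 5]{AF}.

\subsection{The torus}\label{sec:torus}
Let $G=\dZ_n^d$ with $d\ge3$ fixed, so that $N=n^d$, $\gamma\asymp n^{-2}$ and $\tau\asymp N$. Constants may depend on $d$. The Sobolev inequality (see \cite[Section 3.3]{Sa}) reads
$$
\nu\big(|u-\nu(u)|^{2d/(d-2)}\big)^{1-2/d}\lesssim n^2\cE_\nu(u).
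$$
Applied to $u_A$, it gives
\begin{equation}\label{eq:sobolev}
\nu(A)^{1-2/d}\lesssim n^2\capa(A).
\end{equation}

\begin{proposition}\label{prop:torus}
For flips of range $r$ on $\dZ_n^d$, $d\ge3$, with $\log(1/\mu^*)\le\alpha N$,
$$
2n^dC_{LS}(\mu)\le C_{LS}(\pi)\lesssim n^dC_{LS}(\mu)+n^{d+2}C_{LS}(\mu)^{1-2/d},
$$
with a constant depending only on $d$, $r$ and $\alpha$.
\end{proposition}

\begin{proof}
The lower bound is \eqref{eq:trivial}. Write $C=C_{LS}(\mu)$. Since $\cE_\mu(g)\le\cE_\mu^A(g)+|A|\,\|g\|^2$, the log-Sobolev inequality for $\mu$ and \eqref{eq:crude} give
$$
\ent_\mu(g^2)\le C\cE_\mu^A(g)+\min(C|A|,\alpha N)\|g\|^2 .
$$
The minimum is at most $(C|A|)^{1-2/d}(\alpha N)^{2/d}$. By \eqref{eq:sobolev}, it follows that $K\lesssim NC+Nn^2C^{1-2/d}$. The function $g(\sigma)=\sigma(x)$ satisfies $\cE_\mu(g)\le\var_\mu(g)$, so $C\ge2$ and $R\lesssim Nn^2C^{1-2/d}$. Now apply Theorem \ref{th:main}.
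\end{proof}

For lower bounds, note that if $A\ne\emptyset$ and $E\subset\Omega$ is a non-empty event with $\cE_\mu^A(\ind_E)=0$, then the test function $\ind_E\otimes u_A$ gives
\begin{equation}\label{eq:freeze}
C_{LS}(\pi)\ge\frac{2\log(1/\mu(E))}{\capa(A)} .
\end{equation}

\smallskip
\emph{Biased lamps.} Let $A$ be a cube of side $m\le n/4$ and let $\lambda=(n/m)^d$. Take independent lamps, each resampled at rate $1/2$, which are on with probability $e^{-\lambda}$ in $A$ and $1/2$ elsewhere. Then $\log(1/\mu^*)\le2N$. By tensorization and the two point formula \cite[Theorem A.2]{DS}, $C_{LS}(\mu)\asymp\lambda$.

The function $\min(1,\mathrm{dist}(\cdot,A)/m)$ shows that $\capa(A)\lesssim m^{d-2}/N$. The event that all the lamps of $A$ are on has probability $e^{-N}$. So \eqref{eq:freeze} gives
$$
C_{LS}(\pi)\gtrsim N^2m^{2-d}=n^{d+2}\lambda^{1-2/d}.
$$
Thus the upper bound of Proposition \ref{prop:torus} is attained for every order of magnitude of $C_{LS}(\mu)$ between $1$ and $N$. Above $N$, the two bounds of the proposition always match. When $\lambda\asymp n^2$, we get $C_{LS}(\pi)\asymp n^{d+4-4/d}$, whereas $N(C_{LS}(\mu)+1/\gamma)\asymp n^{d+2}$ and $NC_{LS}(\mu)/\gamma\asymp n^{d+4}$.

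\smallskip
\emph{Ising lamps.} Let $\mu$ be the nearest neighbor ferromagnetic Ising measure at inverse temperature $\beta$, without external field. Each lamp is resampled at rate $1/2$.

Suppose first that $g(\sigma)=\sum_x\sigma(x)$ has variance of order $N^2$, as it does for large $\beta$ and even $n$ \cite{FSS}. Since $\cE_\mu(g)\le N$, we have $C_{LS}(\mu)\gtrsim N$. Proposition \ref{prop:torus} then gives, for fixed $\beta$,
$$
C_{LS}(\pi)\asymp n^d\,C_{LS}(\mu).
$$
At low temperature, the lamplighter therefore costs no more than choosing each updated site uniformly at random.

Now let $\beta<\beta_c$. Bauerschmidt and Dagallier \cite[Theorem 1.1]{BD} bound the log-Sobolev constant of a ferromagnetic Ising model in terms of $\beta$, the norm of the couplings and the zero field susceptibility, for arbitrary external fields. Freezing lamps creates bounded fields on a subgraph, whose susceptibility is at most that of the torus by Griffiths' inequality. The latter is bounded in $n$, a standard consequence of the sharpness of the phase transition \cite{ABF}. So $C_{LS}^*(\mu)$ is bounded in $n$, and Corollary \ref{cor:flips} gives
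$$
C_{LS}(\pi)\asymp n^{d+2}\qquad\mbox{for }n\ge n_0(\beta).
$$
Here the constants depend only on $d$. In particular they do not degenerate as $\beta\uparrow\beta_c$.

\smallskip
\emph{Kawasaki lamps.} The log-Sobolev constant of the exclusion process in a cube of side $n$ is $O(n^2)$, uniformly in the number of particles \cite{Ya,CMR}. On the torus we thus have $C_{LS}(\mu)\asymp n^2$. By Theorem \ref{th:kawasaki},
$$
C_{LS}(\pi)\asymp n^{d+2}\qquad\mbox{uniformly in }0<k<N .
$$

\begin{remark}
If $k/N$ stays away from $0$ and $1$, a path argument gives this order for every $d\ge1$. The steps of the lamplighter, and the exchanges of the current lamp with a neighbor in a given direction, are bijections $T$ which preserve $\pi$ and satisfy $\pi((f\circ T-f)^2)\lesssim\cE_\pi(f)$. Exchanging the lamps at two given displacements from the lamplighter is a composition of $O(n)$ of them. Averaging over the displacements and using Jensen's inequality,
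$$
N^{-2}\sum_{y\ne z}\|\bar f-U_{yz}\bar f\|^2\lesssim n^2\cE_\pi(f).
$$
At such densities $\ent_\mu(g^2)\lesssim N^{-1}\sum_{y\ne z}\|g-U_{yz}g\|^2$ by \cite[Theorem 5]{LY}. Now \eqref{eq:last} gives the upper bound, and \eqref{eq:trivial} the lower bound.
\end{remark}

\emph{Constrained lamps.} In this example $\mu$ is uniform on $\{0,1\}^G$ and $C_{LS}(\mu)\asymp n^2$, as for Kawasaki lamps, but the answer is different. Cut the torus into the planes $\dZ_n^2\times\{z\}$, $z\in\dZ_n^{d-2}$. Order each plane along a Hamiltonian path starting at $(0,0,z)$, and let $A_0$ be the set of starting points. Put $c_x(\sigma)=1/2$ if $x\in A_0$ or if the predecessor of $x$ is on, and $c_x(\sigma)=0$ otherwise. These flips have range $1$. We claim that
$$
C_{LS}(\pi)\asymp n^{d+2}\log n .
$$

Each plane carries an East model, whose spectral gap is bounded below uniformly in its length \cite{AD,CMRT}. By Rothaus' lemma and \eqref{eq:crude}, its log-Sobolev constant is $O(n^2)$. The indicator that the whole plane is off shows that this is the right order. By tensorization, the same holds for any union of planes.

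The event $E$ that all the lamps are off satisfies $\cE_\mu^{A_0}(\ind_E)=0$. Hitting $A_0$ amounts to hitting a point of $\dZ_n^2$, so $1/\capa(A_0)\asymp n^2\log n$. The lower bound follows from \eqref{eq:freeze}.

For the upper bound, fix $A\subsetneq G$ and let $B$ be the union of the planes that meet $A$. Conditioning on the lamps of $B$,
$$
\ent_\mu(g^2)\lesssim n^2\cE_\mu^A(g)+|B|\,\|g\|^2 .
$$
The function $u_A$ vanishes somewhere in each plane of $B$. Applying \eqref{eq:tau} and the Poincar\'e inequality in each of these planes, we get $\nu(\ind_Bu_A^2)\lesssim n^2\log n\,\capa(A)$. Hence
$$
\nu(B)\le2\nu(\ind_Bu_A^2)+2\var_\nu(u_A)\lesssim n^2\log n\,\capa(A).
$$
So $K\lesssim n^{d+2}\log n$, and Corollary \ref{cor:flips} proves the claim.

\subsection{The hypercube}
Let $G=\{0,1\}^m$, so that $\tau\asymp2^m$, and consider exchanges with $\varepsilon\le k/2^m\le1-\varepsilon$. Hermon and Salez \cite[Corollary 5]{HS} proved that the exclusion process with unit edge rates has a log-Sobolev constant of order $1$. Our edge rates are $1/m$, so $C_{LS}(\mu)\asymp m$. Theorem \ref{th:kawasaki} gives
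$$
C_{LS}(\pi)\asymp m\,2^m,
$$
with constants depending only on $\varepsilon$. This is again the order found in \cite{Ab} for independent lamps.

\subsection{A non-local example}\label{sec:nonlocal}
We finally show that Hypothesis $(L)$ cannot be removed from Theorem \ref{th:main}. Let $G=\dZ_n^d$ with $d\ge3$ and $n$ a multiple of $4$. Let $\Omega$ be the cycle $\dZ_{2N}$ with the uniform measure. Denote by $P^0$ and $P^1$ the averages over the pairs $\{2j,2j+1\}$ and $\{2j-1,2j\}$ respectively. Take two slabs $S_0,S_1\subset G$ of width $n/4$, at distance at least $n/4$ from each other. Each site of $S_l$ carries the move $P^l$ with rate $1$, and there are no other moves.

If $A$ contains half of one of the slabs, then $\capa(A)\gtrsim n^{-2}$ by \eqref{eq:volume}, and \eqref{eq:crude} gives \eqref{eq:K} with a constant $O(n^2\log N)$. Otherwise $\cE_\mu^A/N$ dominates a constant multiple of the Dirichlet form of the simple random walk on the cycle, whose log-Sobolev constant is $O(N^2)$ \cite{DS}. Hence $K+R\lesssim N^2$. Neither \eqref{eq:last} nor the proof of \eqref{eq:M} with $M=8K$ used $(L)$. Applied to products, they give
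$$
C_\otimes\lesssim K+R\lesssim N^2 .
$$

Now let $\psi$ be the distance to $0$ in the cycle, let $v=\min(1,4\,\mathrm{dist}(\cdot,S_0)/n)$, and set
$$
f_x=(1-v(x))P^0\psi+v(x)P^1\psi .
$$
Then $\cE_\ell(f)=0$. Since $|P^l\psi-\psi|\le1/2$, we have $\cE_b(f)\lesssim n^{-2}$ and $\var_\pi(f)\gtrsim N^2$. Therefore
$$
C_{LS}(\pi)\gtrsim n^2N^2\gtrsim n^2\,(C_\otimes+R).
$$

\begin{thebibliography}{CMRT08}

\bibitem[A+13]{Ab} E.~Abakumov, A.~Beaulieu, F.~Blanchard, M.~Fradelizi, N.~Gozlan et al., \emph{The logarithmic Sobolev constant of the lamplighter}, J. Math. Anal. Appl. 399 (2013), 576--585; arXiv:1011.1764.

\bibitem[AALV09]{AALV} D.~Aharonov, I.~Arad, Z.~Landau and U.~Vazirani, \emph{The detectability lemma and quantum gap amplification}, Proceedings of STOC 2009.

\bibitem[ABF87]{ABF} M.~Aizenman, D.~Barsky and R.~Fern\'andez, \emph{The phase transition in a general class of Ising-type models is sharp}, J. Stat. Phys. 47 (1987).

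\bibitem[AD02]{AD} D.~Aldous and P.~Diaconis, \emph{The asymmetric one-dimensional constrained Ising model: rigorous results}, J. Stat. Phys. 107 (2002).

\bibitem[AF02]{AF} D.~Aldous and J.~Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.

\bibitem[AS13]{AS} I.~Arad and O.~Sattath, \emph{A constructive quantum Lov\'asz local lemma for commuting projectors}, arXiv:1310.7766.

\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem[BD24]{BD} R.~Bauerschmidt and B.~Dagallier, \emph{Log-Sobolev inequality for near critical Ising models}, Comm. Pure Appl. Math. 77 (2024); arXiv:2202.02301.

\bibitem[CMR02]{CMR} N.~Cancrini, F.~Martinelli and C.~Roberto, \emph{The logarithmic Sobolev constant of Kawasaki dynamics under a mixing condition revisited}, Ann. Inst. H. Poincar\'e Probab. Statist. 38 (2002), 385--436.

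\bibitem[CMRT08]{CMRT} N.~Cancrini, F.~Martinelli, C.~Roberto and C.~Toninelli, \emph{Kinetically constrained spin models}, Probab. Theory Related Fields 140 (2008).

\bibitem[DS96]{DS} P.~Diaconis and L.~Saloff-Coste, \emph{Logarithmic Sobolev inequalities for finite Markov chains}, Ann. Appl. Probab. 6 (1996), 695--750.

\bibitem[FSS76]{FSS} J.~Fr\"ohlich, B.~Simon and T.~Spencer, \emph{Infrared bounds, phase transitions and continuous symmetry breaking}, Comm. Math. Phys. 50 (1976).

\bibitem[GT06]{GT} M.~Ganapathy and P.~Tetali, \emph{A tight bound for the lamplighter problem}, arXiv:math/0610345.

\bibitem[HJ97]{HJ} O.~H\"aggstr\"om and J.~Jonasson, \emph{Rates of convergence for lamplighter processes}, Stochastic Process. Appl. 67 (1997), 227--249.

\bibitem[HS21]{HS} J.~Hermon and J.~Salez, \emph{The interchange process on high-dimensional products}, Ann. Appl. Probab. 31 (2021); arXiv:1905.02146.

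\bibitem[KMP14]{KMP} J.~Komj\'athy, J.~Miller and Y.~Peres, \emph{Uniform mixing time for random walk on lamplighter graphs}, Ann. Inst. H. Poincar\'e Probab. Statist. 50 (2014), 1140--1160.

\bibitem[KP13]{KP} J.~Komj\'athy and Y.~Peres, \emph{Mixing and relaxation time for random walk on wreath product graphs}, Electron. J. Probab. 18 (2013), no.~71.

\bibitem[LY98]{LY} T.-Y.~Lee and H.-T.~Yau, \emph{Logarithmic Sobolev inequality for some models of random walks}, Ann. Probab. 26 (1998), 1855--1873.

\bibitem[Mo08]{Mo} A.~Montanari, \emph{Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. 19 (2008).

\bibitem[PR04]{PR} Y.~Peres and D.~Revelle, \emph{Mixing times for random walks on finite lamplighter groups}, Electron. J. Probab. 9 (2004), 825--845.

\bibitem[Ro85]{Ro} O.~Rothaus, \emph{Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities}, J. Funct. Anal. 64 (1985).

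\bibitem[Sa97]{Sa} L.~Saloff-Coste, \emph{Lectures on finite Markov chains}, Lecture Notes in Math. 1665, Springer, 1997, 301--413.

\bibitem[STY23]{STY} J.~Salez, K.~Tikhomirov and P.~Youssef, \emph{Upgrading MLSI to LSI for reversible Markov chains}, J. Funct. Anal. 285 (2023); arXiv:2212.06028.

\bibitem[Ya96]{Ya} H.-T.~Yau, \emph{Logarithmic Sobolev inequality for lattice gases with mixing conditions}, Comm. Math. Phys. 181 (1996).

\end{thebibliography}

\end{document}
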